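\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{On Generic Tilts, Common Tracks and the Second Order $\mathcal{VU}$--Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
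\maketitle

\begin{abstract}
Consider a finite sum of lower semi-continuous, quadratically minorised functions. For almost every tilt we prove an exact second order calculus at each local minimiser at which the summands have proximal subgradients. Every positive combination of the summands is twice epi-differentiable there, for every relative interior proximal subgradient, and one Lagrangian formula gives all these derivatives. They are all attained along a single track, which may be taken to be a $C^1$ manifold when the sum is convex. No constraint qualification, partial smoothness or semi-algebraicity is assumed.
\end{abstract}

\section{Introduction}

The $\V\U$ decomposition \cite{LOS}, fast tracks \cite{MS} and partial smoothness \cite{Lewis} all aim to recover, for nonsmooth problems, the second order theory of nonlinear programming. In that theory one manifold through the solution serves all the data and all the multipliers. The curvature of the problem is the Hessian of the Lagrangian on its tangent space, and so it is \emph{linear} in the multipliers. For nonsmooth functions such a manifold is usually postulated, or derived from a special representation.

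Eberhard, Luo and Liu \cite{ELL} asked how much of this picture follows from stability alone. They introduced a second order component $\U^2$ of the $\U$-space. At a tilt stable minimiser $\bar x$ of a prox-regular function, they obtained a $C^{1,1}$ function by minimising over the complement of $\U^2$. To reach a smooth manifold they assumed, among other things, that $\U^2=\U$ and that
\begin{equation}\label{eq:common}
v(u)\in\operatorname{argmin}_{v\in\V,\ \|v\|\le\varepsilon}\{f(\bar x+u+v)-\ip{z}{v}\}
\end{equation}
is the same for all small $z\in\V$. Stability does not imply this, even to second order (Example \ref{ex:null}).

The same difficulty underlies the second order sum rule. Two functions may attain their lower second derivatives along different paths, and then the derivative of the sum exceeds the sum of the derivatives. Exact rules therefore rest on structural hypotheses, such as full amenability \cite[Chapter 13]{RW} or parabolic regularity with a qualification condition \cite{MoSa}.

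We show that for almost every tilt a common path exists without any such structure. Write $\R_\infty:=\R\cup\{+\infty\}$ and let $\partial_pf$ denote the proximal subdifferential. For a convex set, $\ri$ denotes its relative interior and $\pa$ the subspace parallel to its affine hull. Given $x$ and $z\in\partial_pf(x)$, put
\[
D_f^z(y):=f(y)-f(x)-\ip{z}{y-x},\qquad
f''_-(x,z,h):=\liminf_{t\downarrow0,\ h'\to h}\frac{2}{t^2}D_f^z(x+th').
\]
A \emph{track} at $x$ over a subspace $\W$ is a map $\gamma$, defined near $0$ in $\W$, with $\gamma(u)=x+u+o(\|u\|)$. It need not be continuous away from $0$. We call it a \emph{second order track} of $f$ for $z$ if $f''_-(x,z,\cdot)$ is a quadratic form on $\W$, equals $+\infty$ off $\W$, and
\[
D_f^z(\gamma(u))=\tfrac12f''_-(x,z,u)+o(\|u\|^2).
\]
The existence of such a track implies that $f$ is twice epi-differentiable at $x$ for $z$.

\begin{theorem}\label{thm:1}
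Suppose $f_1,\dots,f_d:\R^n\to\R_\infty$ are proper, lower semi-continuous and quadratically minorised. Put $f:=\sum_if_i$ and $f_\lambda:=\sum_i\lambda_if_i$. For almost every $\bar z\in\R^n$, the following holds at every local minimiser $\bar x$ of $f-\ip{\bar z}{\cdot}$ at which each $\partial_pf_i(\bar x)$ is nonempty.

Let $\V:=\pa\partial_pf(\bar x)$ and $\U:=\V^\perp$. Then $\bar z\in\ri\partial_pf(\bar x)$, and $\partial_pf_i(\bar x)$ projects onto a single vector $a_i\in\U$. There exist a subspace $\U^2\subseteq\U$, a track $\gamma$ at $\bar x$ over $\U^2$, and quadratic forms $H_i:\U^2\to\R$ and $\II:\U^2\to\V$ with these properties.
\begin{enumerate}
\item Every summand has a second order expansion along $\gamma$:
\begin{align*}
f_i(\gamma(u))&=f_i(\bar x)+\ip{a_i}{\gamma(u)-\bar x}+\tfrac12H_i(u)+o(\|u\|^2),\\
P_\V(\gamma(u)-\bar x)&=\tfrac12\II(u)+o(\|u\|^2).
\end{align*}
\item For every $\lambda\in(0,\infty)^d$ and every $z\in\ri\partial_pf_\lambda(\bar x)$, the map $\gamma$ is a second order track of $f_\lambda$ for $z$, and
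\begin{equation}\label{eq:lag}
(f_\lambda)''_-(\bar x,z,u)=
\begin{cases}\sum_i\lambda_iH_i(u)-\ip{z}{\II(u)}&\text{if }u\in\U^2,\\
+\infty&\text{otherwise.}\end{cases}
\end{equation}
\item If $f+\frac r2\|\cdot\|^2$ is convex for some $r\ge0$, one may take $\gamma(u)=\bar x+u+v(u)$, where $v$ is a $C^1$ map into $(\U^2)^\perp$.
\end{enumerate}
\end{theorem}

The condition on $\partial_pf_i(\bar x)$ is automatic when $d=1$, and when the $f_i$ are finite and convex. In (\ref{eq:lag}) the form $\II$ plays the role of the second fundamental form of an active manifold. For convex data, $v(u)$ is a common minimiser as in (\ref{eq:common}), with $(\U^2)^\perp$ in place of $\V$ and up to an error $o(\|u\|^2)$ in value. The classical sensitivity formula holds as well (Corollary \ref{cor:sens}).

Theorem \ref{thm:1} follows from an exact sum rule. Call a Borel set $N$ \emph{$f$-negligible} if, for each $r\ge0$, the set of $z$ for which $f+\frac r2\|\cdot\|^2-\ip{z}{\cdot}$ has a local minimiser in $N$ is Lebesgue null. Minimisers are always understood to have finite value. A Lebesgue null set need not be negligible: the origin is not negligible for a norm.

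\begin{theorem}\label{thm:2}
Suppose $f,g:\R^n\to\R_\infty$ are proper, lower semi-continuous and quadratically minorised. There are an $f$-negligible set $N_f$ and a $g$-negligible set $N_g$, depending on the pair, with the following property. Let $x\notin N_f\cup N_g$ be a point at which both functions have proximal subgradients. Then $\pa\partial_pf(x)=\pa\partial_pg(x)$, and a single track is a second order track of $f$ for all $z\in\ri\partial_pf(x)$ and of $g$ for all $w\in\ri\partial_pg(x)$. In particular, for these $z$ and $w$,
\begin{equation}\label{eq:sum}
(f+g)''_-(x,z+w,\cdot)=f''_-(x,z,\cdot)+g''_-(x,w,\cdot),
\end{equation}
and the three terms are quadratic forms on one and the same subspace.
\end{theorem}

Here $x$ must be generic for each summand. Example \ref{ex:sum} gives two finite convex functions for which (\ref{eq:sum}) fails at almost every tilt of $f+g$ in an open set. Thus the forms $H_i$ cannot in general be replaced by the second subderivatives of the $f_i$.

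For a single convex function, generalised twice differentiability at almost every point of the subdifferential graph is classical \cite{Rock85}, \cite[Chapter 13]{RW}. Generic nondegeneracy is known for convex and lower-$C^2$ functions \cite{DL}. These results do not relate the derivatives belonging to different functions or different subgradients. Such relations are available under $C^2$ partial smoothness \cite{HS}; see also the recent $\V\U$-calculus of Liu \cite{Liu}. For semi-algebraic functions, partial smoothness holds at almost every tilt \cite{BDL,DIL}, which is the closest antecedent of Theorem \ref{thm:1}. Without semi-algebraicity, the singular strata of convex functions are $C^2$-rectifiable \cite{Alberti}, and those of closed sets carry a second fundamental form \cite{Santilli}. That theory concerns the situation $\U^2=\U$, whereas $\U^2\ne\U$ may hold at almost every tilt (Remark \ref{rem:cantor}). The first order assertion of Theorem \ref{thm:2} is close to results on optimal transport in \cite{Gigli,Aussedat}. To our knowledge the common track and the identities (\ref{eq:lag}) and (\ref{eq:sum}) are new in this generality, even for finite convex functions.

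Our conclusions are expansions at a point, for almost every tilt. They do not give smoothness on a neighbourhood or finite identification, and they make no claim about a prescribed tilt.

The main step is Proposition \ref{prop:core}. We magnify the problem by affine maps whose eccentricity may be unbounded. In the limit, the direction of a track turns out to be an average of the subspaces $\U^2$ at nearby minimisers. These subspaces do not depend on the function, so neither does the direction. The $\U$-Lagrangian is then used to remove kinks, and convex minorants to remove nonconvexity.

\section{Preliminaries}

We write $B_r$ for the closed ball of radius $r$ about $0$, $|E|$ for Lebesgue measure, $P_\W$ for orthogonal projection and $A^\dagger$ for the pseudo-inverse. Standard convex analysis \cite{Rock,RW} and the theorems of Rademacher, Lusin and Egorov, Lebesgue's density theorem and the area formula \cite{EG} are used freely.

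\subsection{Second order tracks}

A symmetric matrix $Q$ is a subhessian of $f$ at $(x,z)$ exactly when $\ip{Qh}{h}\le f''_-(x,z,h)$ for all $h$. So (\ref{eq:lag}) describes the subhessians completely, and our $\U^2$ is their rank one barrier cone. In \cite{ELL} the limiting subhessians are used, whose barrier cone may be smaller.

\begin{lemma}\label{lem:track}
Let $z\in\partial_pf(x)$ and $w\in\partial_pg(x)$. Suppose $f''_-(x,z,\cdot)$ and $g''_-(x,w,\cdot)$ are quadratic forms on a subspace $\W$ and equal $+\infty$ off it.
\begin{enumerate}
\item Every track over $\W$ satisfies $D_f^z(\gamma(u))\ge\frac12f''_-(x,z,u)-o(\|u\|^2)$.
\item A common second order track of $f$ for $z$ and of $g$ for $w$ is a second order track of $sf+tg$ for $sz+tw$, for all $s,t>0$. If one exists then (\ref{eq:sum}) holds.
\item If (\ref{eq:sum}) holds, every second order track of $f+g$ for $z+w$ is one of $f$ for $z$ and of $g$ for $w$.
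\end{enumerate}
\end{lemma}

\begin{proof}
If part 1 fails along $u_k\to0$, pass to a subsequence with $u_k/\|u_k\|\to h$. Then $(\gamma(u_k)-x)/\|u_k\|\to h$, contradicting the definition of $f''_-(x,z,h)$. For part 2, the lower limit is superadditive, and the track gives the reverse inequality on $\W$. In part 3, the two lower estimates from part 1 add up to an equality, so each is an equality.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $Z\subseteq\partial_pf(x)$. Suppose that for any $z,z'\in Z$ the function $f$ has a common second order track for $z$ and $z'$, and that for some integer $k\ge1$ the points $z_i:=z+\frac ik(z'-z)$, $-1\le i\le k$, lie in $Z$. Then a second order track for one element of $Z$ is a second order track for every element of $\operatorname{co}Z$.
\end{lemma}

\begin{proof}
A second order track of $f$ for $z_i$ is one of $f+f$ for $z_{i-1}+z_{i+1}$. By parts 2 and 3 of Lemma \ref{lem:track} it is one of $f$ for $z_{i+1}$. Induction leads from $z$ to $z'$, and part 2 handles convex combinations.
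\end{proof}

\subsection{The tilt map}

Let $\Cl$ be the class of finite functions $f$ with $f-\frac12\|\cdot\|^2$ convex. For $f\in\Cl$ the \emph{tilt map}
\[
m_f(z):=\operatorname{argmin}\{f-\ip z\cdot\}=\nabla f^*(z)
\]
is $1$-Lipschitz. Its derivative, where it exists, is symmetric with $0\preceq\nabla m_f\preceq I$. The next lemma is the usual duality of second derivatives.

\begin{lemma}\label{lem:dual}
Let $f\in\Cl$ and $x=m_f(z)$, and suppose $A=\nabla m_f(z)$ exists. Then $f''_-(x,z,h)=\ip{A^\dagger h}{h}$ on $\operatorname{rge}A$, and it is $+\infty$ elsewhere. If $\eta(u)=A^\dagger u+o(\|u\|)$ on $\operatorname{rge}A$, then $u\mapsto m_f(z+\eta(u))$ is a second order track.
\end{lemma}

\begin{proof}
The conjugate of $D_f^z(x+\cdot)$ is
\begin{equation}\label{eq:exp}
f^*(z+\eta)-f^*(z)-\ip\eta x=\tfrac12\ip{A\eta}\eta+o(\|\eta\|^2).
\end{equation}
Fenchel's inequality gives $f''_-(x,z,h)\ge\sup_\eta\{2\ip\eta h-\ip{A\eta}\eta\}$, which is the stated function. Fenchel's equality at $m_f(z+\eta(u))=x+u+o(\|u\|)$ gives the rest.
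\end{proof}

\section{A Primer on Tilt Measures}

For $f\in\Cl$ and a Borel set $E$ put
\[
\mu_f(E):=|m_f^{-1}(E)|=|\partial f(E)|,\qquad
\Sigma_f(E):=\int_{m_f^{-1}(E)}\nabla m_f(z)\,dz .
\]
Both are finite on bounded sets. The first is the Monge--Amp\`ere measure, whose monotonicity is classical \cite{RT}.

\begin{lemma}\label{lem:mono}
If $f,g\in\Cl$ then $\mu_f\le\mu_{f+g}$ and $\Sigma_f\preceq\Sigma_{f+g}$.
\end{lemma}

\begin{proof}
For smooth functions, the substitution $z=\nabla f(x)$ shows that the two measures have densities $\det\nabla^2f$ and $\operatorname{cof}\nabla^2f$. Both increase with $\nabla^2f$, because for a unit vector $e$ the number $\ip{(\operatorname{cof}Q)e}{e}$ is the determinant of the form $Q$ on $e^\perp$.

In general, let $f^j\in\Cl$ be mollifications converging to $f$. Then $m_{f^j}\to m_f$ locally uniformly and $\nabla m_{f^j}\to\nabla m_f$ weak$^*$ in $L^\infty$. For $\chi\in C_c(\R^n)$ the functions $\chi\circ m_{f^j}$ are supported in a fixed bounded set and converge uniformly. Hence both measures converge weakly, and the inequalities pass to the limit.
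\end{proof}

We say that a property holds \emph{at almost every common point} of $f,g\in\Cl$ if it holds outside the union of a $\mu_f$-null and a $\mu_g$-null Borel set.

We need a density theorem for $\mu_F$ on cells adapted to $F$, although this measure need not be doubling. The cells below are a version of Macbeath regions. The idea comes from economic cap coverings \cite{ELR,BL}, and a pairing of such regions with polar ones is used in \cite{AAFM}.

\begin{lemma}\label{lem:cell}
Let $F\in\Cl$ and let $K$ be compact with $\mu_F(K)>0$. There is $c>0$ such that for each $\delta\in(0,1]$ one can choose a point $x$ and an invertible matrix $L$, with $\|L\|\le\sqrt\delta$, having the following properties. With $\kappa:=\delta^n/|\det L|$,
\begin{enumerate}
\item $F(x+v)+F(x-v)-2F(x)\le\delta$ for $v\in LB_4$;
\item $\mu_F(K\cap(x+LB_1))\ge c\kappa$;
\item $\kappa^{-1}\mu_F((x+LB_3)\setminus K)\to0$ as $\delta\downarrow0$.
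\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta$ and put
\[
R(x):=\{v\mid F(x+v)+F(x-v)-2F(x)\le\delta\}.
\]
This is a symmetric convex body in $B_{\sqrt\delta}$, and $R$ has closed graph. Let $\|\cdot\|_x$ be its gauge, and put $d\tau:=dx/|R(x)|$.

\emph{Step 1: neighbouring cells are comparable.} For $z\in\partial F(x)$ we have $0\le D_F^z\le\delta$ on $x+R(x)$, and so $D_F^z\le\delta/2$ on $x+\frac12R(x)$. Hence $x'-x\in\frac14R(x)$ implies $\frac14R(x)\subseteq R(x')$. Applying this twice gives
\[
x'-x\in\tfrac1{16}R(x)\quad\Longrightarrow\quad\tfrac14R(x)\subseteq R(x')\subseteq4R(x).
\]
Put $\theta:=1/(64\sqrt n)$. It follows that for every $x'$,
\begin{equation}\label{eq:overlap}
\tau\{x\mid x'\in x+\tfrac1{16}R(x)\}\le1,\qquad
\tau\{x\mid x'\in x+\theta R(x)\}\ge(\theta/16)^n.
\end{equation}
Indeed, the first set lies in $x'+\frac14R(x')$, and on it $|R(x)|\ge4^{-n}|R(x')|$. The second contains $x'+\frac\theta4R(x')$, on which $|R(x)|\le4^n|R(x')|$.

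\emph{Step 2: the polar cells have bounded total volume.} Let $O$ be the set of points within distance $\sqrt\delta$ of $K$. We claim that
\begin{equation}\label{eq:economy}
\int_O\frac{\delta^n}{|R(x)|}\,d\tau(x)\le\Lambda
\end{equation}
with $\Lambda$ independent of $\delta$. The approximate subdifferential
\[
Z:=\{z\mid F(y)\ge F(x)+\ip z{y-x}-\delta\ \text{for all }y\}
\]
has support function $v\mapsto\inf_{s>0}(F(x+sv)-F(x)+\delta)/s$; see \cite[Section XI.2]{HUL}. If $\|v\|_x=1$, the support function of $Z-Z$ at $v$ is therefore
\[
\inf_{s,t>0}\Big\{\frac{F(x+sv)-F(x)}s+\frac{F(x-tv)-F(x)}t+\frac\delta s+\frac\delta t\Big\}\ge\delta .
\]
Here we used that the sum of the first two terms is nonnegative, and is at least $\delta$ when $s,t\ge1$. Thus $Z-Z\supseteq\delta R(x)^\circ$. The centroid $z_0$ of $Z$ satisfies $z_0-Z\subseteq n(Z-z_0)$, by Minkowski's inequality \cite[Section 2.3]{Schneider}. With $\epsilon:=1/(2n+2)$ we obtain $z_0+2\epsilon\delta R(x)^\circ\subseteq Z$.

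Consider the closed set
\[
\Pi:=\{(x,z)\mid F(y)\ge F(x)+\ip z{y-x}-\delta+\epsilon\delta\|y-x\|_x\ \text{for all }y\}.
\]
Its section at $x$ contains $z_0+\epsilon\delta R(x)^\circ$. By John's ellipsoid theorem, this has volume at least $c_n\delta^n/|R(x)|$ for some $c_n>0$. For $x\in O$ these sections lie in a ball independent of $\delta$.

Now let $\Pi^z$ be the section at $z$. Adding the inequalities for $x,x'\in\Pi^z$ gives $\|x'-x\|_x\le2/\epsilon$. Hence $|R(x)|\ge(\epsilon/2)^n|\Pi^z|$ on $\Pi^z$, and so $\tau(\Pi^z)\le(2/\epsilon)^n$. Fubini's theorem yields (\ref{eq:economy}).

\emph{Step 3: choice of the cell.} Put
\[
a(x):=\mu_F(K\cap(x+\theta R(x))),\qquad b(x):=\mu_F((x+\tfrac1{16}R(x))\setminus K).
\]
By (\ref{eq:overlap}) we have $\int_Oa\,d\tau\ge\alpha:=(\theta/16)^n\mu_F(K)$ and
\[
\int_Ob\,d\tau\le\beta_\delta:=\delta+\mu_F\{0<\dist(\cdot,K)\le2\sqrt\delta\}\to0 .
\]
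Together with (\ref{eq:economy}), this shows that some $x\in O$ satisfies
\begin{equation}\label{eq:pigeon}
a(x)\ge\frac\alpha{3\Lambda}\,\frac{\delta^n}{|R(x)|}+\frac\alpha{3\beta_\delta}\,b(x).
\end{equation}
By John's theorem, choose $L$ with $64LB_1\subseteq R(x)\subseteq64\sqrt n\,LB_1$. Then $\theta R(x)\subseteq LB_1$ and $LB_4\subseteq\frac1{16}R(x)$, which give parts 1 and 2. For $z\in\partial F(x)$, part 1 implies $\partial F(x+LB_3)\subseteq z+\delta L^{-T}B_1$. Hence $a(x)\le|B_1|\kappa$, and part 3 follows from (\ref{eq:pigeon}).
\end{proof}

\section{The Sum Rule at Points of Differentiability}

\begin{proposition}\label{prop:core}
Let $f,g\in\Cl$ and $F:=f+g$. At almost every common point $x$ at which $f$ and $g$ are differentiable, the matrices
\[
A_\varphi(x):=\nabla m_\varphi(\nabla\varphi(x)),\qquad\varphi\in\{f,g,F\},
\]
exist, have the same range, and satisfy
\begin{equation}\label{eq:core}
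A_F(x)^\dagger=A_f(x)^\dagger+A_g(x)^\dagger .
\end{equation}
\end{proposition}

\begin{proof}
Throughout, $\varphi$ stands for any one of $f,g,F$.

\emph{Step 1: the ranges agree.} By Lemma \ref{lem:mono}, $\mu_\varphi=\rho_\varphi\mu_F$ for some density $0\le\rho_\varphi\le1$. Let $G$ be the Borel set where $f$ and $g$ are differentiable and $\rho_f\rho_g>0$. It suffices to prove the assertions $\mu_F$-almost everywhere on $G$.

For $x\in G$ we have $m_\varphi^{-1}(x)=\{\nabla\varphi(x)\}$. Hence $A_\varphi$ exists almost everywhere on $G$, and $\Sigma_\varphi=A_\varphi\mu_\varphi$ there. Lemma \ref{lem:mono} gives $\rho_fA_f\preceq A_F$. On the other hand $D_F^{\nabla F(x)}\ge D_f^{\nabla f(x)}$, so taking conjugates and using (\ref{eq:exp}) gives $A_F\preceq A_f$. The same holds for $g$, and the three ranges agree. Let $P(x)$ be the projection onto this range.

Suppose (\ref{eq:core}) fails on a subset of $G$ of positive measure. By the theorems of Lusin and Egorov, there is a compact $K\subseteq G$ with $\mu_F(K)>0$ such that:
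\begin{itemize}
\item at every point of $K$ the ranges agree and (\ref{eq:core}) fails;
\item $\rho_\varphi$, $A_\varphi$ and $A_\varphi^\dagger$ are continuous on $K$;
\item the expansion (\ref{eq:exp}) of $\varphi^*$ at $\nabla\varphi(x)$ is uniform in $x\in K$.
\end{itemize}

\emph{Step 2: rescaling.} Take $\delta_j\downarrow0$, and let $x_j,L_j,\kappa_j$ be given by Lemma \ref{lem:cell}. We pass to subsequences freely, and assume that $x_j\to\bar x\in K$ and $M_j:=L_j/\sqrt{\delta_j}\to M$. The matrix $M$ may be singular. Choose $z_j^\varphi\in\partial\varphi(x_j)$ with $z_j^F=z_j^f+z_j^g$, and put
\[
T_jy:=x_j+L_jy,\qquad S_j\zeta:=z_j^\varphi+\delta_jL_j^{-T}\zeta,
\]
\[
\varphi_j(y):=\delta_j^{-1}\big[\varphi(T_jy)-\varphi(x_j)-\ip{z_j^\varphi}{L_jy}\big].
\]
The map $S_j$ has Jacobian $\kappa_j$, and
\[
m_j:=\nabla\varphi_j^*=T_j^{-1}\circ m_\varphi\circ S_j.
\]
We have $0\le\varphi_j\le1$ on $B_4$. Hence $\{\zeta\mid m_j(\zeta)\in B_3\}\subseteq B_1$, and we may assume $\varphi_j\to\varphi_\infty$ uniformly on $B_3$. Define
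\[
\Phi(\zeta):=\max_{y\in B_3}\{\ip\zeta y-\varphi_\infty(y)\},\qquad
\Omega:=\{\zeta\mid\partial\Phi(\zeta)\subseteq\inte B_3\}.
\]
The set $\Omega$ is open and bounded. Let $\Omega'$ be the set of its points at which $\Phi$ is differentiable.

If $\zeta_j\to\zeta$, the minimisers of $\varphi_j-\ip{\zeta_j}\cdot$ over $B_3$ cluster in $\partial\Phi(\zeta)$, and those in $\inte B_3$ are global minimisers. This has three consequences.
\begin{itemize}
\item On each compact subset of $\Omega$ we have $\|m_j\|<3$ for large $j$.
\item If $\zeta_j\to\zeta\in\Omega'$ then $m_j(\zeta_j)\to\nabla\Phi(\zeta)$.
\item For almost every $\zeta\notin\Omega$ we have $\|\nabla\Phi(\zeta)\|=3$ and $\liminf_j\|m_j(\zeta)\|\ge3$.
\end{itemize}
Let $G_j:=\{\zeta\mid m_j(\zeta)\in B_3,\ T_jm_j(\zeta)\in K\}$. Part 3 of Lemma \ref{lem:cell} gives
\begin{equation}\label{eq:bad}
|\{\zeta\mid m_j(\zeta)\in B_3\}\setminus G_j|\to0 .
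\end{equation}
In particular $\dist(\zeta,G_j)\to0$ for every $\zeta\in\Omega$.

Fix $\psi\in C_c(\inte B_3)$ with $0\le\psi\le1$ and $\psi=1$ on $B_1$. Define probability measures on $K$ by
\[
d\pi_j(x):=(c_j\kappa_j)^{-1}\psi(T_j^{-1}x)\,d\mu_F(x).
\]
These do not depend on $\varphi$. The normalising constants $c_j$ lie in $[c,|B_1|]$, so we may assume $c_j\to c_\infty>0$. Under $\pi_j$, the vector $\zeta_j^\varphi(x):=S_j^{-1}\nabla\varphi(x)$ has the density
\[
p_j=\frac{1_{G_j}\,\psi(m_j)}{c_j\,\rho_\varphi(T_jm_j)} .
\]
These densities are uniformly bounded and supported in $B_1$. By (\ref{eq:bad}) and the convergence of $m_j$, they converge in $L^2$ to $p:=\psi(\nabla\Phi)/(c_\infty\rho_\varphi(\bar x))$. This is a probability density which vanishes almost everywhere off $\Omega$. In particular $\Omega\ne\emptyset$.

\emph{Step 3: $M\nabla\Phi$ is affine on $\Omega'$.} Fix $e\in\R^n$. Since $S_j(\zeta+M_j^Te)=S_j\zeta+\sqrt{\delta_j}\,e$, the uniform expansion on $K$ gives
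\begin{equation}\label{eq:shift}
\varphi_j^*(\zeta+M_j^Te)=\varphi_j^*(\zeta)+\ip e{M_jm_j(\zeta)}+\tfrac12\ip{A_\varphi(\bar x)e}e+o(1)
\end{equation}
uniformly for $\zeta\in G_j$. Note that $0\le\varphi_j^*\le3$ on $G_j$.

Let $\zeta^0,\dots,\zeta^n\in\Omega'$ be affinely independent, and let $\zeta=\sum_it_i\zeta^i\in\Omega'$ be interior to their simplex. Approximate these $n+2$ points by points of $G_j$. The barycentric coordinates converge to the $t_i$, so they are eventually positive. The left side of (\ref{eq:shift}) is convex in $\zeta$, and the quadratic term does not depend on $\zeta$. In the limit we obtain
\[
\Big\langle e,\ M\nabla\Phi(\zeta)-\sum_it_iM\nabla\Phi(\zeta^i)\Big\rangle\le3 .
\]
As $e$ is arbitrary, $M\nabla\Phi(\zeta)=\sum_it_iM\nabla\Phi(\zeta^i)$.

Thus $M\nabla\Phi$ agrees with an affine map on $\Omega'\cap\Delta$, for some open simplex $\Delta\subseteq\Omega$. Given any $\zeta^0\in\Omega'$, the points $\zeta^1,\dots,\zeta^n$ and $\zeta$ can be chosen in $\Omega'\cap\Delta$. So the same affine map serves at $\zeta^0$. Hence there are a matrix $X_\varphi$ and a vector $b_\varphi$ with
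\[
M\nabla\Phi(\zeta)=X_\varphi^T\zeta+b_\varphi\qquad(\zeta\in\Omega').
\]
Put $\xi_j(x):=(x-x_j)/\sqrt{\delta_j}$, which equals $M_jm_j(\zeta_j^\varphi(x))$. By bounded convergence,
\begin{equation}\label{eq:affine}
\int\|\xi_j-X_\varphi^T\zeta_j^\varphi-b_\varphi\|\,d\pi_j\to0 .
\end{equation}

\emph{Step 4: the slope $X_\varphi$ is an average.} Write $A:=\nabla m_\varphi(S_j\zeta)$ and $W_j(\zeta):=M_j^{-1}A$. Then $\nabla m_j=M_j^{-1}AM_j^{-T}$, and $W_je$ is the gradient of $\ip e{M_jm_j}$. Since $A^2\preceq A$, we have $W_jW_j^T\preceq\nabla m_j$. The map $\zeta\mapsto\zeta+m_j(\zeta)$ is Lipschitz and injective, so the area formula gives
\begin{equation}\label{eq:L2}
\int_{\{\|m_j\|\le3\}}\operatorname{tr}(W_jW_j^T)\,d\zeta\le\int_{\{\|m_j\|\le3\}}\det(I+\nabla m_j)\,d\zeta\le|B_4| .
\end{equation}
For $\chi\in C_c^\infty(\Omega)$, integration by parts and Step 3 give
\[
\int\chi W_je\,d\zeta=-\int\ip e{M_jm_j}\nabla\chi\,d\zeta\to\int\chi X_\varphi e\,d\zeta .
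\]
So $W_j1_{\{\|m_j\|\le3\}}$ is bounded in $L^2(\R^n)$ and converges weakly to $X_\varphi$ in $L^2(\Omega)$. Since $p_j\to p$ strongly,
\begin{equation}\label{eq:average}
\int M_j^{-1}A_\varphi(x)\,d\pi_j(x)=\int W_jp_j\,d\zeta\to X_\varphi .
\end{equation}
By (\ref{eq:L2}), the integrals $\int\|M_j^{-1}A_\varphi\|\,d\pi_j$ are also bounded.

\emph{Step 5: comparison of the three functions.} Put $Q_\varphi:=A_\varphi(\bar x)^\dagger$. We have $A_\varphi(x)A_\varphi(x)^\dagger=P(x)$, and $A_\varphi^\dagger\to Q_\varphi$ uniformly on the supports of the $\pi_j$. Hence Step 4 gives
\[
X_\varphi Q_\varphi=\lim_j\int M_j^{-1}P(x)\,d\pi_j(x)=:Y .
\]
The matrix $Y$ is the same for $f$, $g$ and $F$. Multiplying by $Q_\varphi$ in (\ref{eq:affine}), we find
\[
\int\|Q_\varphi\xi_j-Y^T\zeta_j^\varphi-Q_\varphi b_\varphi\|\,d\pi_j\to0 .
\]
Now $\zeta_j^F=\zeta_j^f+\zeta_j^g$. So, with $E:=Q_F-Q_f-Q_g$, there is a vector $b$ with $\int\|E\xi_j-b\|\,d\pi_j\to0$. Combining this with (\ref{eq:affine}) for $\varphi=F$ gives
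\[
\int\|E(X_F^T\zeta+b_F)-b\|\,p(\zeta)\,d\zeta=0 .
\]
An affine map vanishing on a set of positive measure is zero, so $EX_F^T=0$. Multiplying (\ref{eq:average}) by $M_j$ gives $MX_F=A_F(\bar x)$, and therefore $EA_F(\bar x)=EX_F^TM^T=0$. Since $E=EP(\bar x)$, we conclude that $E=0$. Thus (\ref{eq:core}) holds at $\bar x\in K$, a contradiction.
\end{proof}

\section{The $\U'$-Lagrangian}

We now treat kinks by minimising across them. Fix an orthogonal splitting $\R^n=\U'\oplus\V'$, and write $x=(u,v)$ and $z=(p,q)$. A space of dimension zero carries the counting measure. Following \cite{LOS,ELL}, for $f\in\Cl$ and $q\in\V'$ put
\[
L_q^f(u):=\min_{v\in\V'}\{f(u,v)-\ip qv\} .
\]
This function belongs to the class $\Cl$ on $\U'$. The minimiser is unique and continuous in $u$, and its graph is
\[
\Gamma_q^f:=\{x\mid q\in\partial_{\V'}f(x)\},\qquad\text{where }\partial_{\V'}f(x):=P_{\V'}\partial f(x).
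\]
For $x=(u,v)\in\Gamma_q^f$ we have
\begin{equation}\label{eq:subL}
\partial L_q^f(u)=\{p\mid(p,q)\in\partial f(x)\}.
\end{equation}
Define
\[
\mu_f^q(E):=|\{p\mid m_f(p,q)\in E\}|=\mu_{L_q^f}\big(P_{\U'}(E\cap\Gamma_q^f)\big).
\]
By Fubini's theorem, $\mu_f=\int\mu_f^q\,dq$. Interiors of the sets $\partial_{\V'}f(x)$ are taken in $\V'$, and ``rational'' refers to a fixed basis of $\V'$.

\begin{lemma}\label{lem:slice}
Let $f,F\in\Cl$ and let $E$ be a Borel set. Then $\mu_f(E)=0$ in each of the following cases.
\begin{enumerate}
\item For some $q_0$ we have $\mu_f^{q_0}(E)=0$ and $q_0\in\inte\partial_{\V'}f(x)$ for all $x\in E$.
\item For all $x\in E$ we have $\inte\partial_{\V'}f(x)=\emptyset$ and $\inte\partial_{\V'}F(x)\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi\in\Cl$ and $x=(u,v)\in\Gamma_q^f\cap\Gamma_r^\varphi$. By (\ref{eq:subL}), each $p\in\partial(L_q^f+L_r^\varphi)(u)$ satisfies $m_{f+\varphi}(p,q+r)=x$. Lemma \ref{lem:mono}, applied in $\U'$, therefore gives
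\begin{equation}\label{eq:slice}
\mu_f^q(E\cap\Gamma_r^\varphi)\le\mu_{f+\varphi}^{q+r}(E\cap\Gamma_q^f).
\end{equation}

In case 1, fix $q$ and take $\varphi=kf$ and $r=(k+1)q_0-q$, for $k\in\mathbb N$. The right side of (\ref{eq:slice}) is at most $(k+1)^{\dim\U'}\mu_f^{q_0}(E)=0$. Since $r/k\to q_0$, the sets $\Gamma_r^\varphi=\Gamma_{r/k}^f$ cover $E$. Thus $\mu_f^q(E)=0$ for every $q$.

In case 2, for each $s\in\V'$ we have
\[
\int\mu_{f+F}^s(E\cap\Gamma_q^f)\,dq=\int_E|\partial_{\V'}f(x)|\,d\mu_{f+F}^s(x)=0 .
\]
So, for almost every $q$, the integrand on the left vanishes for all rational $s$. For such $q$, (\ref{eq:slice}) gives $\mu_f^q(E\cap\Gamma_{s-q}^F)=0$. The sets $\Gamma_{s-q}^F$, with $s$ rational, cover $E$. Hence $\mu_f^q(E)=0$ for almost every $q$.
\end{proof}

\begin{proposition}\label{prop:convex}
Let $f,g\in\Cl$ and let $C$ be a Borel set. At almost every common point $x\in C$ we have $\pa\partial f(x)=\pa\partial g(x)$, and some track with values in $C$ is a second order track of $f$ for all $z\in\ri\partial f(x)$ and of $g$ for all $w\in\ri\partial g(x)$.
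\end{proposition}

\begin{proof}
Put $F:=f+g$ and $\V(x):=\pa\partial F(x)$. This subspace contains $\pa\partial f(x)$ and $\pa\partial g(x)$, and it projects bijectively onto some coordinate subspace. There are finitely many of these. So fix one, $\V'$, and consider the Borel set $S$ of points $x\in C$ for which $P_{\V'}:\V(x)\to\V'$ is bijective.

By part 2 of Lemma \ref{lem:slice}, after deleting a $\mu_f$-null and a $\mu_g$-null set we may assume that $\partial_{\V'}f$ and $\partial_{\V'}g$ have nonempty interiors on $S$. Then $\pa\partial f(x)=\pa\partial g(x)=\V(x)$ on $S$.

Fix rational $q,r\in\V'$, and put
\[
S':=\{x\in S\mid q\in\inte\partial_{\V'}f(x),\ r\in\inte\partial_{\V'}g(x)\},\qquad\ell:=L_q^f+L_r^g .
\]
For $x=(u,v)\in S'$, there are unique $z\in\ri\partial f(x)$ and $w\in\ri\partial g(x)$ with $\V'$-components $q$ and $r$. By (\ref{eq:subL}), $L_q^f$ and $L_r^g$ are differentiable at $u$.

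At almost every common point $u\in P_{\U'}S'$ of these two Lagrangians, Proposition \ref{prop:core} applies. We may also require $\nabla\ell(u)$ to be a density point of $m_\ell^{-1}(P_{\U'}S')$. This excludes only a $\mu_\ell$-null set, which is $\mu_{L_q^f}$-null by Lemma \ref{lem:mono}. By part 1 of Lemma \ref{lem:slice}, both properties hold at almost every common point $x\in S'$ of $f$ and $g$. Fix such an $x$.

Let $\W':=\operatorname{rge}A_\ell(u)$. By density, there is a map $\eta(a)=A_\ell(u)^\dagger a+o(\|a\|)$ on $\W'$ such that
\[
\gamma'(a):=m_\ell(\nabla\ell(u)+\eta(a))\in P_{\U'}S' .
\]
By Lemma \ref{lem:dual}, $\gamma'$ is a second order track of $\ell$. By (\ref{eq:core}) and part 3 of Lemma \ref{lem:track}, it is a second order track of both $L_q^f$ and $L_r^g$. Let $\tilde\gamma(a)$ be the unique point of $S'$ above $\gamma'(a)$.

Write $z=(p,q)$. For some $\epsilon>0$ and all $y$,
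\begin{equation}\label{eq:lift}
D_f^z(y)\ge D_{L_q^f}^{p}(P_{\U'}y),\qquad D_f^z(y)\ge\epsilon\|P_{\V(x)}(y-x)\| .
\end{equation}
The first inequality is an equality on $S'$. The second holds because $z\in\ri\partial f(x)$. It follows that $P_{\V(x)}(\tilde\gamma(a)-x)=O(\|a\|^2)$.

The projection $P_{\U'}:\V(x)^\perp\to\U'$ is bijective; call its inverse $J$. Then $\tilde\gamma(a)=x+Ja+o(\|a\|)$, so $\gamma:=\tilde\gamma\circ P_{\U'}$ is a track over $J\W'$ with values in $C$. By (\ref{eq:lift}), $f''_-(x,z,h)$ is infinite off $J\W'$, and on $J\W'$ it is at least $(L_q^f)''_-(u,p,P_{\U'}h)$. The track $\gamma$ attains this bound. The same argument applies to $g$, so $\gamma$ is a common second order track for $z$ and $w$.

Carry this out for all rational $q,r$, and also for the pairs $(f,f)$ and $(g,g)$ with the same $\V'$. At almost every common point of $S$, Lemma \ref{lem:prop} then applies to the set of $z\in\ri\partial f(x)$ with rational $\V'$-component. The convex hull of this set is $\ri\partial f(x)$. The same is true for $g$, so any one of the common tracks just constructed has the required property.
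\end{proof}

\section{The Main Result}

As in \cite{ELL}, we pass to nonconvex functions through convex minorants. Let $f$ be proper, lower semi-continuous and quadratically minorised. For large integers $k$ define
\[
\hat f_k:=\tfrac12\|\cdot\|^2+\sup\{l\mid l\text{ affine},\ \|\nabla l\|\le k^2,\ l\le f+\tfrac k2\|\cdot\|^2\}.
\]
Then $\hat f_k\in\Cl$ and $\hat f_k\le f+\frac{k+1}2\|\cdot\|^2$. Let $C_k^f$ be the compact set of points of $B_k$ at which equality holds. Put $Z_k(x):=\partial\hat f_k(x)-(k+1)x$ for $x\in C_k^f$, and $Z_k(x):=\emptyset$ otherwise. For $x\in\operatorname{dom}f$, we have $z\in Z_k(x)$ exactly when
\[
\|x\|\le k,\qquad\|z+kx\|\le k^2,\qquad D_f^z(y)\ge-\tfrac k2\|y-x\|^2\ \text{ for all }y.
\]
So the convex sets $Z_k(x)$ increase with $k$. Because $f$ is quadratically minorised, their union is $\partial_pf(x)$. For large $k$ they therefore have the same affine hull as $\partial_pf(x)$, and each $z\in\ri\partial_pf(x)$ eventually lies in $\ri Z_k(x)$.

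\begin{lemma}\label{lem:model}
Let $f$ and $g$ be proper, lower semi-continuous and quadratically minorised.
\begin{enumerate}
\item If $z\in Z_k(x)$, a second order track of $\hat f_k$ for $z+(k+1)x$ with values in $C_k^f$ is a second order track of $f$ for $z$.
\item If $N_k$ is a $\mu_{\hat f_k}$-null Borel set for each $k$, then $\bigcup_j\bigcap_{k\ge j}N_k$ is $f$-negligible.
\item If $N$ is $(f+g)$-negligible, then $N\cap\operatorname{dom}\partial_pg$ is $f$-negligible.
\item For almost every $z$, each local minimiser $x$ of $f-\ip z\cdot$ satisfies $z\in\ri\partial_pf(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $f\ge\hat f_k-\frac{k+1}2\|\cdot\|^2$, with equality at $x$ and along the track.

(2) Let $x$ belong to this set and be a local minimiser of $f+\frac r2\|\cdot\|^2-\ip z\cdot$. Then $z-rx\in Z_k(x)$ and $x\in N_k$ for large $k$. Hence
\[
z=y-(k+1-r)\,m_{\hat f_k}(y)\quad\text{for some }y\in m_{\hat f_k}^{-1}(N_k).
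\]
So $z$ lies in a countable union of Lipschitz images of null sets.

(3) Let $x\in N\cap C_k^f\cap C_l^g$ and $y\in\partial(\hat f_k+\hat g_l)(x)$. Then $x$ minimises $f+g+\frac{k+l+2}2\|\cdot\|^2-\ip y\cdot$. So $N\cap C_k^f\cap C_l^g$ is $\mu_{\hat f_k+\hat g_l}$-null, and hence $\mu_{\hat f_k}$-null. Apply part 2 to $N_k:=N\cap C_k^f\cap\bigcup_lC_l^g$, and note that the complement of $\operatorname{dom}\partial_pf$ is trivially $f$-negligible.

(4) For a convex function $\varphi$ and almost every $y$, each minimiser $x$ of $\varphi-\ip y\cdot$ satisfies $y\in\ri\partial\varphi(x)$ \cite{DL}. Let $Y_k$ be the exceptional null set for $\hat f_k$. If $z\in\partial_pf(x)\setminus\ri\partial_pf(x)$, then $z\in Z_k(x)\setminus\ri Z_k(x)$ for large $k$. Thus $z=y-(k+1)m_{\hat f_k}(y)$ with $y\in Y_k$, and such $z$ form a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Apply Proposition \ref{prop:convex} to each pair $(\hat f_k,\hat g_l)$, with $C=C_k^f\cap C_l^g$. Taking countable unions, we obtain $\mu_{\hat f_k}$-null sets $N_k$ and $\mu_{\hat g_l}$-null sets $N_l'$ such that its conclusion holds on $C\setminus(N_k\cup N_l')$. Put
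\[
N_f:=\bigcup_j\bigcap_{k\ge j}N_k,\qquad N_g:=\bigcup_j\bigcap_{l\ge j}N_l'.
\]
These sets are negligible by part 2 of Lemma \ref{lem:model}.

Let $x\notin N_f\cup N_g$, $z\in\ri\partial_pf(x)$ and $w\in\ri\partial_pg(x)$. There are arbitrarily large $k$ and $l$ with $x\notin N_k\cup N_l'$. When they are large enough,
\[
x\in C_k^f\cap C_l^g,\qquad z+(k+1)x\in\ri\partial\hat f_k(x),\qquad w+(l+1)x\in\ri\partial\hat g_l(x).
\]
Proposition \ref{prop:convex} then gives $\pa\partial_pf(x)=\pa\partial_pg(x)$. With part 1 of Lemma \ref{lem:model}, it also gives a common second order track of $f$ for $z$ and of $g$ for $w$. Lemma \ref{lem:track} yields (\ref{eq:sum}).

Finally, enlarge $N_f$ and $N_g$ by the sets obtained in the same way for the pairs $(f,f)$ and $(g,g)$. Lemma \ref{lem:prop} shows that a second order track of $f$ for one element of $\ri\partial_pf(x)$ serves for all of them, and likewise for $g$.
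\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We may assume that $S:=\bigcap_i\operatorname{dom}\partial_pf_i$ is nonempty. Write $\mathbf1:=(1,\dots,1)$. Apply Theorem \ref{thm:2} to $(f,f)$, and to $(f_\lambda,f_{\mathbf1-\lambda})$ for each rational $\lambda\in(0,1)^d$.

For small $t>0$ we have $f_\lambda=tf+f_{\lambda-t\mathbf1}$, and $tf$ has the same negligible sets as $f$. By part 3 of Lemma \ref{lem:model}, each of the countably many exceptional sets meets $S$ in an $f$-negligible set. So for almost every $\bar z$, every local minimiser $\bar x\in S$ avoids them all. By part 4 of that lemma we may also assume $\bar z\in\ri\partial_pf(\bar x)$.

A sum of proximal subgradients is a proximal subgradient of the sum. Hence $\pa\partial_pf_i(\bar x)\subseteq\V$, and the vectors $a_i$ are well defined. For positive $\lambda,\lambda'$ and small $t>0$, the identity $f_\lambda=tf_{\lambda'}+f_{\lambda-t\lambda'}$ gives $\pa\partial_pf_{\lambda'}(\bar x)\subseteq\pa\partial_pf_\lambda(\bar x)$. All these subspaces therefore equal $\V$. Thus the convex cone
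\[
\mathcal K:=\{(\lambda,z)\mid\lambda\in(0,\infty)^d,\ z\in\partial_pf_\lambda(\bar x)\}
\]
spans the space
\[
\mathcal L:=\Big\{\Big(\lambda,\sum_i\lambda_ia_i+\eta\Big)\ \Big|\ \lambda\in\R^d,\ \eta\in\V\Big\}.
\]
By \cite[Theorem 6.8]{Rock}, $\ri\mathcal K$ consists of the pairs with $z\in\ri\partial_pf_\lambda(\bar x)$.

By Theorem \ref{thm:2}, $f$ has a second order track for $\bar z$. Let $\gamma$ be any such track, and let $\U^2$ be its subspace. Under the hypothesis of part 3, choose $\gamma$ as in Lemma \ref{lem:smooth} of the Appendix. By Lemma \ref{lem:prop}, $\gamma$ is a second order track of $f$ for every element of $\ri\partial_pf(\bar x)$.

Let $(\lambda,z)\in\ri\mathcal K$ with $\lambda$ rational. After scaling we may assume $\lambda\in(0,1)^d$. Choose $w\in\ri\partial_pf_{\mathbf1-\lambda}(\bar x)$. Then $z+w\in\ri\partial_pf(\bar x)$, and (\ref{eq:sum}) holds for $f_\lambda$ and $f_{\mathbf1-\lambda}$. By part 3 of Lemma \ref{lem:track}, $\gamma$ is a second order track of $f_\lambda$ for $z$. The pairs with rational $\lambda$ are dense in $\ri\mathcal K$, so their convex hull is $\ri\mathcal K$. Part 2 of Lemma \ref{lem:track} extends the conclusion to all of $\ri\mathcal K$.

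In particular each $f_i(\gamma(u))$ is finite for small $u$. For $(\lambda,z)\in\ri\mathcal K$, the expression
\[
\sum_i\lambda_i\big(f_i(\gamma(u))-f_i(\bar x)\big)-\ip z{\gamma(u)-\bar x}
\]
is a quadratic form in $u$ plus $o(\|u\|^2)$. It is linear in $(\lambda,z)$, so the same is true for every $(\lambda,z)\in\mathcal L$. Take $\lambda$ to be the $i$th unit vector with $z=a_i$, and then take $\lambda=0$ with $z\in\V$. This gives part 1, and also $\U^2\subseteq\U$. Substituting $z=\sum_i\lambda_ia_i+P_\V z$ gives (\ref{eq:lag}).
\end{proof}

For convex data we recover the common minimiser of (\ref{eq:common}) to second order, together with the sensitivity formula of nonlinear programming.

\begin{corollary}\label{cor:sens}
In Theorem \ref{thm:1}, suppose the $f_i$ are convex and take $v$ as in part 3. Let $H_{\lambda,z}$ be the symmetric operator on $\U^2$ associated with (\ref{eq:lag}). For almost every $\bar z$, at the minimisers $\bar x$ considered there, the following hold for all $\lambda\in(0,\infty)^d$ and $z\in\ri\partial f_\lambda(\bar x)$.
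\begin{enumerate}
\item For $u\in\U^2$,
\[
\inf_{v'\perp\U^2}D_{f_\lambda}^z(\bar x+u+v')=D_{f_\lambda}^z(\bar x+u+v(u))+o(\|u\|^2).
\]
\item $H_{\lambda,z}$ is positive definite. For small $\eta$ the function $f_\lambda-\ip{z+\eta}\cdot$ has minimisers, and they all equal $\bar x+H_{\lambda,z}^{-1}P_{\U^2}\eta+o(\|\eta\|)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $D:=D_{f_\lambda}^z(\bar x+\cdot)$. If part 1 fails, there are $\epsilon>0$, $u_k\to0$ and $v_k\perp\U^2$ with
\[
D(u_k+v_k)\le\tfrac12\ip{H_{\lambda,z}u_k}{u_k}-\epsilon\|u_k\|^2.
\]
If $\|v_k\|/\|u_k\|$ has a bounded subsequence, this contradicts (\ref{eq:lag}) directly. Otherwise $t_k:=\|u_k\|/\|v_k\|\to0$, and convexity gives $D(t_k(u_k+v_k))=o(\|u_k\|^2)$. Then (\ref{eq:lag}) is finite at a unit vector orthogonal to $\U^2$, again a contradiction.

By Alexandrov's theorem, $f^*$ has an expansion (\ref{eq:exp}) at almost every point of its domain. Fenchel's inequality then shows that $H_{\mathbf1,\bar z}$ is positive definite. The family $H_{\lambda,z}$ is linear in $(\lambda,z)$, and positive semi-definite on the relatively open cone $\ri\mathcal K$. Hence $H_{\lambda,z}\succeq\epsilon H_{\mathbf1,\bar z}$ for small $\epsilon>0$. The convex functions $t^{-2}D(t\,\cdot)$ thus epi-converge to a coercive function with a unique minimiser under each tilt. Their tilted minimisers exist and converge by \cite[7.32 and 7.33]{RW}, which proves part 2.
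\end{proof}

The next two examples show why the exceptional sets are needed.

\begin{example}\label{ex:null}
Part 2 of Theorem \ref{thm:1} can fail at a nondegenerate, tilt stable minimiser of a convex semi-algebraic function.
\end{example}

Take $f(a,b):=\sqrt{a^4+b^2}+\frac12(a^2+b^2)$. It is strongly convex, and $\partial f(0)=\{0\}\times[-1,1]$. For $|q|<1$, the minimum over $b$ of $\sqrt{a^4+b^2}-qb$ is $a^2\sqrt{1-q^2}$, attained at $b=qa^2/\sqrt{1-q^2}$. Hence
\[
f''_-(0,(0,q),(1,0))=1+2\sqrt{1-q^2},
\]
which is not affine in $q$.

\begin{example}\label{ex:sum}
There are finite convex functions $f,g$ on $\R^2$, and a nonempty open set of tilts $\bar z$, such that for almost every one of them (\ref{eq:sum}) fails at the minimiser of $f+g-\ip{\bar z}\cdot$, for the only splitting of $\bar z$ into subgradients.
\end{example}

Let $r_k:=4^{-k^2}$ and $\omega(t):=\sum_{k\ge1}3^k\dist(t,r_k\mathbb Z)$, a continuous function. Put
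\[
f(a,b):=|b|,\qquad g(a,b):=\max_{0\le t\le1}\{2ta-t^2+\omega(t)b\}.
\]
At $x=(a,0)$ with $0<a<1$, the function $g$ has gradient $w=(2a,\omega(a))$. Let $z=(0,q)$ with $|q|<1$. The tilts $z+w$ fill an open set, and
\[
D_g^w(a+s,b)=\max_{0\le a+\tau\le1}\{2\tau s-\tau^2+(\omega(a+\tau)-\omega(a))b\}.
\]
Taking $\tau=s$ shows that $D_{f+g}^{z+w}(a+s,b)\ge s^2$ for small $s$, with equality when $b=0$. So in the direction $(1,0)$ the left side of (\ref{eq:sum}) is $2$, while $f$ contributes $0$ to the right side.

We show that $g$ also contributes $0$ for almost every $a$. By the Borel--Cantelli lemma, almost every $a$ satisfies $\dist(a,\frac12r_k\mathbb Z)\ge8s_k$ for all large $k$, where $s_k:=2^{-k-3}r_k$. The $k$th partial sum of $\omega$ is then affine on $[a-8s_k,a+8s_k]$, with slope $\sigma_k$ satisfying $|\sigma_k|\ge3^k/2$. Its Lipschitz constant is at most $3^{k+1}/2$, and the remainder of the series lies in $[0,3^{k+1}r_{k+1}]$.

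Take $s=s_k$ and $b=-2s_k/\sigma_k=o(s_k)$. With the partial sum in place of $\omega$, the expression in braces is $-\tau^2$ for $|\tau|\le8s_k$, and at most $8s_k|\tau|-\tau^2\le0$ otherwise. Therefore $D_g^w(a+s_k,b)\le12r_{k+1}s_k=o(s_k^2)$, as required.

\begin{remark}\label{rem:cantor}
The space $\U^2$ cannot be replaced by $\U$. Let $\phi'$ be an increasing homeomorphism of $\R$ whose derivative vanishes almost everywhere; compare \cite{DIL}. Its inverse has the same property. For $f(a,b):=a^2+\phi(b)$ and almost every tilt, we then have $\U=\R^2$ and $\U^2=\R\times\{0\}$. Thus the calculus of Theorem \ref{thm:1} holds even for functions which, at almost every tilt, fail to be $C^2$ partly smooth.
\end{remark}

\section{Appendix A}

\begin{lemma}\label{lem:smooth}
Let $f$ be proper and lower semi-continuous, with $f+\frac r2\|\cdot\|^2$ convex. Suppose $f$ has a second order track at $x$ for $z$ over $\W$. Then it has one of the form $x+u+v(u)$, where $v$ is a $C^1$ map into $\W^\perp$.
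\end{lemma}

\begin{proof}
Adding a quadratic does not change the second order tracks, so assume $f$ is convex. Let $\gamma$ be the given track. We may compose it with a countably valued Borel map that moves each $u$ by at most $\|u\|^2$, and so assume that $\gamma$ is Borel. For large $k$ put
\[
e(u):=\gamma(u)-x-u,\qquad\epsilon_k:=2^k\sup_{\|u\|\le2^{2-k}}\|e(u)\|,\qquad\beta_k:=\sqrt{\epsilon_k}+1/k .
\]
Both sequences tend to zero. Take a smooth dyadic partition of unity $\chi_k(u)=\chi(2^ku)$ on $\W\setminus\{0\}$, with $\chi$ supported in $\frac12\le\|u\|\le2$. Let $\varrho_k$ be a fixed even mollifier on $\W$, rescaled to radius $\beta_k2^{-k}$. Near $0$ define
\[
\tilde e:=\sum_k\chi_k\,(e*\varrho_k),\qquad\tilde e(0):=0,\qquad\tilde\gamma(u):=x+u+\tilde e(u).
\]
The $k$th term is $O(2^{-k}\epsilon_k)$, and its derivative is $O(\epsilon_k+\epsilon_k/\beta_k)$. At most three terms are nonzero at any point. Hence $\tilde e$ is $C^1$ with $\nabla\tilde e(0)=0$.

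The point $\tilde\gamma(u)=\sum_k\chi_k(u)(\gamma*\varrho_k)(u)$ is an average of points $\gamma(u')$ with $\|u'-u\|=o(\|u\|)$. By convexity and lower semi-continuity,
\[
D_f^z(\tilde\gamma(u))\le\tfrac12f''_-(x,z,u)+o(\|u\|^2).
\]
Part 1 of Lemma \ref{lem:track} gives the reverse inequality, so $\tilde\gamma$ is a second order track. Finally, $u\mapsto P_\W(\tilde\gamma(u)-x)$ is $C^1$ and its derivative at $0$ is the identity. Composing $\tilde\gamma$ with the local inverse of this map gives the stated form.
\end{proof}

\begin{thebibliography}{99}
\footnotesize
\bibitem{Alberti} G. Alberti, On the structure of singular sets of convex functions, \emph{Calc. Var. Partial Differential Equations} 2 (1994), 17--27.
\bibitem{AAFM} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, \emph{ACM Trans. Algorithms} 18 (2022).
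\bibitem{Aussedat} A. Aussedat, Locality of centred tangent cones in the Wasserstein space, arXiv:2508.10837.
\bibitem{BL} I. B\'ar\'any and D. G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.
\bibitem{BDL} J. Bolte, A. Daniilidis and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36 (2011), 55--70.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016), 513--534.
\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, \emph{Proc. Amer. Math. Soc.} 139 (2011), 2519--2527.
\bibitem{ELL} A. C. Eberhard, Y. Luo and S. Liu, On partial smoothness, tilt stability and the $\mathcal{VU}$-decomposition, \emph{Math. Program.} 175 (2019), 155--196.
\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
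\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.
\bibitem{Gigli} N. Gigli, On the inverse implication of Brenier--McCann theorems and the structure of $(\mathcal P_2(M),W_2)$, \emph{Methods Appl. Anal.} 18 (2011), 127--158.
\bibitem{HS} N. T. V. Hang and E. Sarabi, A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions, arXiv:2411.00655.
\bibitem{HUL} J.-B. Hiriart-Urruty and C. Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}, Springer, 1993.
\bibitem{LOS} C. Lemar\'echal, F. Oustry and C. Sagastiz\'abal, The $\mathcal U$-Lagrangian of a convex function, \emph{Trans. Amer. Math. Soc.} 352 (2000), 711--729.
\bibitem{Lewis} A. S. Lewis, Active sets, nonsmoothness, and sensitivity, \emph{SIAM J. Optim.} 13 (2002), 702--725.
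\bibitem{Liu} S. Liu, A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions, arXiv:2609.18683.
\bibitem{MS} R. Mifflin and C. Sagastiz\'abal, Proximal points are on the fast track, \emph{J. Convex Anal.} 9 (2002), 563--579.
\bibitem{MoSa} A. Mohammadi and M. E. Sarabi, Twice epi-differentiability of extended-real-valued functions with applications in composite optimization, \emph{SIAM J. Optim.} 30 (2020), 2379--2409.
\bibitem{RT} J. Rauch and B. A. Taylor, The Dirichlet problem for the multidimensional Monge--Amp\`ere equation, \emph{Rocky Mountain J. Math.} 7 (1977), 345--364.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Rock85} R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 2 (1985), 167--184.
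\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Santilli} M. Santilli, Fine properties of the curvature of arbitrary closed sets, \emph{Ann. Mat. Pura Appl.} 199 (2020), 1431--1456.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
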